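# The Accuracy of Data Augmentation With a Finite Number of Imputations

Claude

*Autonomous unpublished manuscript*

The data augmentation algorithm of Tanner and Wong (1987) approximates a posterior density by a mixture of $m$ augmented data posteriors, and it draws the next $m$ imputations from that mixture. Its convergence theory treats the ideal case $m=\infty$. When $m$ is finite, each iteration inherits the sampling errors of the previous ones, and the expected $L_1$ error settles at a level that further iteration does not lower. This article determines that level, up to universal constant factors, in every model in which the augmented data posteriors have densities.

The level is a measure of dependence between the parameter and the latent data. It is computed from bounded test functions whose mean square change under one new imputation is at most of order $1/m$. The same quantity gives the expected $L_1$ error of the mixture formed from $m$ consecutive steps of one stationary chain. Thus the mixture from one iteration with $m$ imputations, in the limit of many iterations, has the same order of error as $m$ steps of a single chain. No mixing rate, smoothness, or moment condition is needed. The constants in the lower bounds are explicit but large.

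Two examples are worked out. In a $d$-dimensional normal model in which a small fraction $\gamma$ of the data is observed, the number of imputations needed for a fixed small limiting error is of order $\gamma^{-1}$, $\gamma^{-1}\log\gamma^{-1}$, or $\gamma^{-d/2}$, according as $d=1$, $d=2$, or $d\ge3$. For a Cauchy posterior augmented by random rounding, the limiting error is of order $m^{-1/3}$.

KEY WORDS: Multiple imputation; Lower bounds; Mixture density estimate; Dirichlet form; Resampling; Wright–Fisher model.

## 1. INTRODUCTION

This article gives a sharp lower bound on the error of data augmentation. Let $y$ be the observed data, $z$ the latent data, and $g_*(\theta)=p(\theta\mid y)$ the posterior density. Given an estimate $g_i$, the algorithm of Tanner and Wong (1987) draws $m$ independent values of $\theta$ from $g_i$, imputes one $z$ from $p(z\mid\theta,y)$ for each, and sets

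$$g_{i+1}(\theta)=m^{-1}\sum_{j=1}^m p(\theta\mid z^{(j)},y).\tag{1.1}$$

We ask how close $g_i$ is to $g_*$ when $m$ is fixed and $i$ is large. Like Tanner and Wong, we measure distance in the $L_1$ norm.

Section 2 states the answer and illustrates it on a posterior with two modes. Sections 3 and 4 evaluate it for a normal model and for posteriors with heavy tails. Section 5 contains the proof, and Section 6 discusses what the result does and does not imply for practice. We first review earlier work.

Tanner and Wong analyzed the exact iteration, in which the average in (1.1) is replaced by an integral. They also observed that $m=1$ gives a Markov chain. Later theory has mostly followed that observation. Gelfand and Smith (1990) used mixture estimates with the Gibbs sampler, Liu, Wong, and Kong (1994) found the covariance structure of the chain, and Rosenthal (1993) bounded the number of iterations on finite sample spaces. Roy, Khare, and Hobert (2024) survey the subject. For $m>1$, however, (1.1) is not a collection of independent chains. It samples the mixture components with replacement, unlike the variant of Morris (1987); see Tanner and Wong (2010, sec. 3.3).

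For independent samples, the size needed for $L_1$ accuracy has been studied in information theory (Han and Verdú 1993) and in importance sampling (Chatterjee and Diaconis 2018). One lesson of that work is that variances can greatly overstate the error. The results do not cover the dependence created by iteration.

The closest work that does treat such dependence is of two kinds. Del Moral, Miclo, Patras, and Rubenthaler (2007) studied convergence to equilibrium in neutral genetic models, of which (1.1) is an instance. Weibel (2025) showed that, for a stationary reversible chain with compact transition operator, a line minimizes the variance of the empirical average among indexing trees of a given size. Neither gives a lower bound on $L_1$ error. To our knowledge, no bound of the correct order in every model has been available, either for (1.1) or for the mixture from a single chain. The two lower bounds of Theorem 1 are the contribution of this article. The upper bounds follow from familiar variance formulas by duality.

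## 2. THE BASIC RESULT

Let $\theta$ and $z$ take values in standard Borel spaces, and let $\pi$ and $\nu$ be their distributions given $y$. Our only standing assumption is that the augmented data posteriors have densities $p(\theta\mid z,y)$ with respect to a common $\sigma$-finite measure. The $L_1$ norm for that measure is written $\|\cdot\|$. Put

$$h_\theta(z)=p(\theta\mid z,y)/g_*(\theta).$$

After null sets are discarded, $\int h_\theta\,d\nu=1$ for every $\theta$, and $\int h_\theta(z)\,\pi(d\theta)=1$ for every $z$. The distribution of $z$ given $\theta$ and $y$ is $h_\theta\nu$.

For functions of $z$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu$. We write $\mu(f)$ for $\int f\,d\mu$. Define

$$Au(\theta)=\langle h_\theta,u\rangle,\qquad A^*w(z)=\int w(\theta)h_\theta(z)\,\pi(d\theta),\qquad Q=A^*A.$$

Then $Q$ is the transition operator of the move $z\to\theta\to z'$. It is self-adjoint on $L_2(\nu)$, with spectrum in $[0,1]$. Its Dirichlet form is

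$$\mathcal E(u)=\langle u,(I-Q)u\rangle=E\,\mathrm{var}\{u(z)\mid\theta\}=\tfrac12\iint\{u(z')-u(z)\}^2Q(z,dz')\,\nu(dz).\tag{2.1}$$

Call $u$ *admissible* if $|u|\le1$ and $\mathcal E(u)\le1/m$. For $f\in L_1(\nu)$, let

$$[f]_m=\sup\{\langle f,u\rangle:u\text{ admissible}\},\qquad \Phi_m=\int[h_\theta-1]_m\,\pi(d\theta).\tag{2.2}$$

By separability the supremum may be taken over a fixed countable set, so the integrand is measurable. Without the constraint on $\mathcal E(u)$, $\Phi_m$ would be the $L_1$ distance between the joint distribution of $(\theta,z)$ and the product of its marginals. The constraint retains only those tests that a new imputation changes very little.

We compare $\Phi_m$ with two errors. Let $T$ be the operator of the exact iteration,

$$Tg(\theta)=\iint p(\theta\mid z,y)\,h_\phi(z)\,\nu(dz)\,g(\phi)\,d\phi .$$

The first error is that of (1.1),

$$D_m=\lim_{i\to\infty}E\|g_i-g_*\|.$$

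Lemma 1 shows that this limit exists and is the same for every $g_0$ with $\|T^ig_0-g_*\|\to0$. Since $g_0=g_*$ always qualifies, $D_m$ is defined in every model.

For the second error, let $z_1,\theta_1,z_2,\ldots,z_m$ be a single data augmentation chain with $z_1\sim\nu$, and put

$$S_m=E\Big\|m^{-1}\sum_{t=1}^mp(\cdot\mid z_t,y)-g_*\Big\|.$$

**Theorem 1.** In every model as above, and for every $m\ge1$,

$$\Phi_m/3200\le D_m\le\sqrt3\,\Phi_m,\qquad 10^{-8}\,\Phi_m\le S_m\le\sqrt3\,\Phi_m.$$

The theorem identifies the models in which the usual Monte Carlo rate holds. Let

$$\sigma(\theta)=\sup\{\langle h_\theta-1,u\rangle:u\text{ bounded},\ \mathcal E(u)\le1\}.$$

This is the norm of $h_\theta-1$ used by Kipnis and Varadhan (1986).

**Corollary.** Each of the statements $D_m=O(m^{-1/2})$ and $S_m=O(m^{-1/2})$ holds if and only if $\int\sigma\,d\pi<\infty$.

*Proof.* We have $\sqrt m\,[f]_m=\sup\{\langle f,u\rangle:|u|\le\sqrt m,\ \mathcal E(u)\le1\}$. By monotone convergence, $\sqrt m\,\Phi_m$ increases to $\int\sigma\,d\pi$. ∎

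### Two-Mode Example

Suppose that a statistic $s(z)=\pm1$ divides the latent data patterns into two equally probable groups. In a latent-class model these might correspond to the two labelings of the classes. Let $p$ be the probability that $s$ changes sign in one stationary step, so that $\mathcal E(s)=2p$.

The functions $\pm\min\{1,(2pm)^{-1/2}\}s$ are admissible, and $\int|As|\,d\pi\ge\int(As)^2d\pi=1-2p$. Hence

$$\Phi_m\ge(1-2p)\min\{1,(2pm)^{-1/2}\}.$$

When switches are rare, a sufficiently small limiting error therefore requires $m$ to be at least of order $1/p$. This is true even if the algorithm starts at the true posterior.

## 3. THE NORMAL LOCATION MODEL

Consider observations from a $d$-dimensional normal distribution with known covariance matrix and a flat prior on the mean. A fraction $\gamma$ of them is observed, and $z$ is the mean of the rest. After standardization,

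$$\pi=\nu=N(0,I_d),\qquad z\mid\theta\sim N(\rho\theta,\gamma I_d),\qquad\rho^2=1-\gamma.$$

Set $N_1=\gamma^{-1}$, $N_2=\gamma^{-1}\log\gamma^{-1}$, and $N_d=\gamma^{-d/2}$ for $d\ge3$. In this section $C$ and the constants implied by $\asymp$ depend only on $d$.

**Theorem 2.** For each $d$ there is a $\gamma_d>0$ such that, for all $\gamma\le\gamma_d$ and all $m$,

$$D_m\asymp S_m\asymp\min\{1,(N_d/m)^{1/2}\}.$$

*Proof.* We begin with the lower bound. The Gaussian Poincaré inequality, applied given $\theta$, yields

$$\mathcal E(u)\le\gamma\int|\nabla u|^2d\nu\le\gamma\int|\nabla u|^2dz.$$

Let $b$ be the $N(0,I_d)$ probability of the unit ball, and choose $R$ so that a ball of radius $R$ has volume $b/2$. Let $w$ equal 1 within distance $\sqrt\gamma$ of $\rho\theta$, vanish beyond distance $R$, and be harmonic in between. Then $\langle h_\theta-1,w\rangle\ge b/2$, and for small $\gamma$,

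$$\mathcal E(w)\le C\gamma\Big/\int_{\sqrt\gamma}^Rt^{1-d}dt\le C/N_d.$$

Thus $\min\{1,(N_d/Cm)^{1/2}\}w$ is admissible, and Theorem 1 applies.

For the upper bound, $Q^kh_\theta$ is the density of $N(s\theta,(1-s^2)I_d)$ relative to $\nu$, where $s=\rho^{2k+1}$. For $k\le1/\gamma$ it follows that

$$\|Q^kh_\theta\|_2^2=(1-s^4)^{-d/2}\exp\{s^2|\theta|^2/(1+s^2)\}\le C\{(k+1)\gamma\}^{-d/2}e^{|\theta|^2/2}.$$

For larger $k$, use the fact that $Q$ has norm $1-\gamma$ on functions of mean zero. Summation gives

$$\sum_{k\ge0}\|Q^k(h_\theta-1)\|_2^2\le CN_d\,e^{|\theta|^2/2}.$$

By the variance formula (5.1) below,

$$D_m\le C(N_d/m)^{1/2}\int e^{|\theta|^2/4}\,\pi(d\theta),$$

and the integral is finite. Also $D_m\le2$. Theorem 1 transfers the bound to $S_m$. ∎

The term $k=0$ of this calculation shows that $m$ independent imputations from $\nu$ have expected error at most $C(\gamma^{-d/2}/m)^{1/2}$. The algorithm attains this bound, uniformly in $m$ and small $\gamma$, exactly when $d\ge3$. Dimension two plays a similar role in the clumping of spatial populations (Felsenstein 1975; Dawson and Hochberg 1979).

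## 4. A POSTERIOR WITH HEAVY TAILS

In the normal model, a variance calculation suggests the correct order. We now give an example in which it does not.

Let $\pi$ be Student's distribution with $a>0$ degrees of freedom. Let $z$ be a random rounding of $\theta$: for $n\le\theta<n+1$, it equals $n+1$ with probability $\theta-n$ and equals $n$ otherwise. Constants in this section depend only on $a$.

**Theorem 3.** In this model, for $m\ge2$,

$$D_m\asymp S_m\asymp\begin{cases}m^{-a/(2+a)},&a<2,\\ m^{-1/2}\log m,&a=2,\\ m^{-1/2},&a>2.\end{cases}$$

*Proof.* By (2.1), $\mathcal E(u)=\sum_nc_n\{u(n+1)-u(n)\}^2$, where $c_n\asymp\nu\{n\}\asymp(1+|n|)^{-1-a}$. Put

$$b(n)=\min\{1,(|n|^{2+a}/m)^{1/2}\}.$$

For admissible $u$, the Cauchy–Schwarz inequality gives $|u(n)-u(0)|\le Cb(n)$. Hence $[h_\theta-1]_m\le C\langle h_\theta+1,b\rangle$, and $\Phi_m\le2C\nu(b)$.

Conversely, for $n\ge1$ let $r_n(i)=\min\{1,(2i/n-1)_+\}$. Then $\mathcal E(r_n)\le Cn^{-2-a}$, so $c\,b(n)r_n$ is admissible for a constant $c>0$. By symmetry $\nu(r_n)\le1/2$, while $Ar_n(\theta)=1$ for $n\le\theta<n+1$. For such $\theta$, therefore, $[h_\theta-1]_m\ge c\,b(n)/2$.

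Together these bounds give $\Phi_m\asymp\sum_{n\ge1}n^{-1-a}b(n)$. Split the sum at $n=m^{1/(2+a)}$ and apply Theorem 1. ∎

For the Cauchy posterior, $a=1$, the error is of order $m^{-1/3}$. Independent imputations would have expected error at most

$$\sum_n\min\{2\nu\{n\},(\nu\{n\}/m)^{1/2}\}=O(m^{-1/2}\log m).$$

Standard deviations, on the other hand, overstate the error. Take $u=r_n$ with $n=\lceil\sqrt m\rceil$. By (5.1) and the Cauchy–Schwarz inequality, for each $\theta<0$ the equilibrium variance of $g_i(\theta)/g_*(\theta)$ is at least

$$\frac{\nu(u)^2}{\|u\|_2^2+2m\mathcal E(u)}\ge cm^{-1/2}.$$

The integrated standard deviation of the density estimate is thus at least of order $m^{-1/4}$.

## 5. THEORETICAL DEVELOPMENT

We prove Theorem 1 in three parts: the upper bounds, the lower bound for $D_m$, and the lower bound for $S_m$. Both lower bounds use a special feature of data augmentation. The functions $h_\theta$ that are being averaged also generate the transition operator, so the error itself controls the size of the regions in which the sampler behaves badly.

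### 5.1 Equilibrium and the Upper Bounds

Call the imputations of one iteration a *generation*. Each member of a new generation chooses a parent uniformly from the preceding generation and makes one step of $Q$ from it.

**Lemma 1.** Suppose that $\|T^ig_0-g_*\|\to0$ and that all but finitely many iterations use $m$ imputations. Then the distribution of generation $i$ converges in total variation. The limit does not depend on $g_0$ or on the early sample sizes. It is invariant under the algorithm, and its marginals equal $\nu$.

*Proof.* Two ancestral lines stay distinct for $k$ backward steps with probability $(1-1/m)^k$. For large $i$, therefore, generation $i$ has a single ancestor in generation $i-k$, except with probability at most $m^2(1-1/m)^k$.

Given the parent choices of the last $k$ iterations, that ancestor has the predictive distribution determined by $T^{i-k-1}g_0$. This distribution tends to $\nu$ in total variation. Letting $i$ and then $k$ increase shows that the distributions of the generations form a Cauchy sequence, with a limit that is the same in all the cases considered. Invariance and the marginals follow on passing to the limit. ∎

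Let $\eta$ be the empirical distribution of a generation in equilibrium. Then

$$D_m=\int E|\eta(h_\theta)-1|\,\pi(d\theta).$$

For $f\in L_2(\nu)$, conditioning on the preceding generation gives

$$E\,\eta(f)^2=(1-1/m)\,E\,\eta(Qf)^2+\|f\|_2^2/m.$$

Recursions of this kind are classical in genetics (Moran 1975). Iterating, we obtain

$$E\,\eta(f)^2=\frac1m\sum_{k\ge0}\Big(1-\frac1m\Big)^k\|Q^kf\|_2^2=\big\langle f,\{I+(m-1)(I-Q^2)\}^{-1}f\big\rangle.\tag{5.1}$$

**Lemma 2.** Let $z_1,\ldots,z_m$ be either an equilibrium generation or the stationary chain, and let $\Lambda(f)=m^{-1}\sum_jf(z_j)$. For a bounded random variable $W$, put

$$e_W(z)=m^{-1}\sum_jE(W\mid z_j=z).$$

Then $E\{W\Lambda(f)\}=\langle f,e_W\rangle$ for $f\in L_1(\nu)$, and $m\mathcal E(e_W)\le3EW^2$.

*Proof.* The identity holds because each $z_j$ has distribution $\nu$. Let $M=I+m(I-Q)$. For $\lambda\in[0,1]$ and $x=1-\lambda$,

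$$\frac1{1+(m-1)(1-\lambda^2)}\le\frac2{1+mx},\qquad\frac1{m^2}\sum_{s,t=1}^m\lambda^{|s-t|}\le\min\Big\{1,\frac2{mx}\Big\}\le\frac3{1+mx}.$$

By the spectral theorem, $E\Lambda(f)^2\le3\langle f,M^{-1}f\rangle$ in both cases. Take $f=Me_W$ in the identity and apply the Cauchy–Schwarz inequality. This gives $\langle e_W,Me_W\rangle\le3EW^2$. ∎

If $W$ is the sign of $\Lambda(f)$, then $e_W/\sqrt3$ is admissible. Hence $E|\Lambda(f)|\le\sqrt3\,[f]_m$. Taking $f=h_\theta-1$ and integrating proves both upper bounds.

### 5.2 The Lower Bound for Resampled Imputations

We first spread a test function over past generations. The device is a dyadic semigroup decomposition of Littlewood–Paley type (Stein 1970).

**Lemma 3.** Every admissible $u$ can be written as $u=\sum_{0\le k<4m}Q^kv_k$, where

$$|v_k|\le4/(k+1),\qquad m\sum_k\|v_k\|_2^2\le9.$$

*Proof.* Let $J\ge0$ be the least integer with $2^J\ge m$, and put $n_j=2^{j+1}-2$. Block $j$ consists of the $2^j$ integers $k$ with $2^j\le k+1<2^{j+1}$. For $k$ in block $j$, set

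$$v_k=2^{-j}Q^{n_j-k}(I-Q^{2^{j+1}})u\quad(j<J),\qquad v_k=2^{-J}Q^{n_J-k}u\quad(j=J).$$

Set $v_k=0$ for $k>n_J$, and note that $n_J<4m$.

The sum of $Q^kv_k$ over block $j<J$ is $Q^{n_j}u-Q^{n_{j+1}}u$, and over block $J$ it is $Q^{n_J}u$. These add to $u$. The pointwise bound is immediate.

For $x=1-\lambda\in[0,1]$,

$$\sum_{j\ge0}2^{-j}(1-\lambda^{2^{j+1}})^2\le\sum_{j\ge0}\min\{2^{-j},2^{j+2}x^2\}\le8x,$$

as is seen by splitting the sum at the first $j$ with $2^{j+1}x\ge1$. Hence $\sum_k\|v_k\|_2^2\le8\mathcal E(u)+2^{-J}\le9/m$. ∎

Now run the algorithm in equilibrium, and number the generations backward by their *depth* $l=0,1,\ldots,8m$. Let $Z_{l,1},\ldots,Z_{l,m}$ be the members of generation $l$, and let $\eta_l$ be their empirical distribution, with $\eta=\eta_0$. Let $\mathcal F_l$ be generated by the generations of depth at least $l$.

Given $\mathcal F_{l+1}$, the $Z_{l,j}$ are independent with distribution $\mu_l=\eta_{l+1}Q$. Consequently

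$$E\{\eta(f)\mid\mathcal F_l\}=\eta_l(Q^lf).\tag{5.2}$$

For $k\ge1$, $Q^k$ has a symmetric density $q_k$ relative to $\nu$, beginning with $q_1(z,z')=\int h_\theta(z)h_\theta(z')\,\pi(d\theta)$. For $k\ge0$, define

$$X_k(z)=\eta\{q_{k+1}(\cdot,z)\},\qquad\Delta_k(z)=E\{1-X_k(z)\}_+,\qquad B_k=\{z:\Delta_k(z)>1/2\}.$$

Thus $B_k$ is the set of points that a generation still covers poorly after $k+1$ exact steps.

**Lemma 4.** Suppose that $0\le w_k\le1/(k+1)$ for $0\le k<4m$ and that $m\sum_k\|w_k\|_2^2\le1$. Then, for every $f\in L_1(\nu)$,

$$\sum_{k<4m}\int_{B_k^c}w_k\,|Q^kf|\,d\nu\le380\,E|\eta(f)|.$$

*Proof.* Set $w_k=0$ for $k\ge4m$, and put

$$f_k=Q^kf,\qquad s_k=w_k\,\mathrm{sign}(f_k),\qquad\xi_{k,j}=s_k(Z_{k,j})-\mu_k(s_k),\qquad V_k=m\sum_{l\ge k}\mu_l(w_l^2).$$

Order the imputations by decreasing depth, and by increasing $j$ within a generation. In this order the $\xi_{k,j}$ are martingale differences. They are bounded by 2, and their variances add to at most $EV_0\le1$.

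Let $I_{k,j}$ indicate that $V_k\le31^2$ and that all partial sums of the $\xi$'s before $(k,j)$ have modulus at most 31. These indicators are predictable and nonincreasing in time. The rest of the proof has three steps.

(a) *A bounded multiplier.* Define

$$W=\sum_{k,j}I_{k,j}\xi_{k,j},\qquad W'=m^{-1}\sum_{k,j}E(I_{k,j}\mid\mathcal F_{k+1})\,\mu_k(s_k).$$

Then $|W|\le33$. Since $V_k$ is $\mathcal F_{k+1}$-measurable, the Cauchy–Schwarz inequality gives

$$|W'|\le\sum_{k<4m}1\{V_k\le31^2\}\,\mu_k(w_k)\le(4m\cdot31^2/m)^{1/2}=62.$$

By (5.2), the expectation of $\eta(f)$ given the imputations through $(k,j)$ equals $f_k(Z_{k,j})/m$ plus a function of earlier imputations. Therefore

$$E\{W\eta(f)\}=m^{-1}\sum_{k,j}E\big[I_{k,j}\{\mu_k(s_kf_k)-\mu_k(s_k)\mu_k(f_k)\}\big].$$

Because $\mu_k(f_k)=E\{\eta(f)\mid\mathcal F_{k+1}\}$, the subtracted terms add to $E\{W'\eta(f)\}$. It follows that

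$$m^{-1}\sum_{k,j}E\{I_{k,j}\,\mu_k(w_k|f_k|)\}\le95\,E|\eta(f)|.\tag{5.3}$$

The density of $\mu_k$ at $z$ is $\eta_{k+1}\{q_1(\cdot,z)\}$, a nonnegative random variable with mean 1. Let $P^{k,z}$ be the probability measure having this density relative to $P$. The left side of (5.3) equals

$$\sum_k\int w_k(z)|f_k(z)|\;m^{-1}\sum_jP^{k,z}(I_{k,j}=1)\;\nu(dz).$$

It is therefore enough to prove that $P^{k,z}(I_{k,j}=1)\ge1/4$ for $z\notin B_k$.

(b) *The reweighted process.* Fix $k$ and $z$, and write $\tilde P=P^{k,z}$. We describe $\tilde P$ by size biasing, as is done for branching processes (Lyons, Pemantle, and Peres 1995).

For $l\ge k+1$, the density of $\tilde P$ on $\mathcal F_l$ is $\eta_l(\varphi_l)$, where $\varphi_l=q_{l-k}(\cdot,z)$. For $k+1\le l\le2k$, the conditional density of generation $l$ given $\mathcal F_{l+1}$, relative to $\mu_l^{\otimes m}$, is thus

$$m^{-1}\sum_i\varphi_l(Z_{l,i})/\mu_l(\varphi_l).$$

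Such a generation can be produced as follows. Choose one *special* index uniformly and draw that member from the distribution proportional to $\varphi_l\mu_l$. Draw the other members independently from $\mu_l$. Generation $k$ has its ordinary conditional distribution, with no special member.

For bounded $\varphi\ge0$ and $k+1\le l\le2k$, this description gives

$$\tilde E\{\eta_l(\varphi)\mid\mathcal F_{l+1}\}\le\eta_{l+1}(Q\varphi)+m^{-1}\sup\varphi.$$

Apply this inequality at most $k$ times to each of the $k+1$ terms $m\mu_l(w_l^2)=m\eta_{l+1}(Qw_l^2)$ with $k\le l\le2k$. In these terms $w_l^2\le(k+1)^{-2}$. The other terms of $V_k$ are $\mathcal F_{2k+1}$-measurable. Hence

$$\tilde E(V_k\mid\mathcal F_{2k+1})\le H+1,\qquad\text{where }H=E(V_k\mid\mathcal F_{2k+1}).\tag{5.4}$$

(c) *The probability of stopping.* Let $G\in\mathcal F_{2k+1}$ be the event that $H\le32$ and that all partial sums through generation $2k+1$ have modulus at most 6. By the Markov and Kolmogorov inequalities,

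$$P(G^c)\le1/32+1/36<1/16.$$

By stationarity, the density of $\tilde P$ on $\mathcal F_{2k+1}$ is distributed under $P$ as $X_k(z)$. The two measures therefore differ by at most $\Delta_k(z)$ on any event in $\mathcal F_{2k+1}$. For $z\notin B_k$, we obtain $\tilde P(G)\ge7/16$.

Now work under $\tilde P$, conditionally on $\mathcal F_{2k+1}$, on the event $G$. By (5.4), the probability that $V_k>31^2$ is less than $1/16$. The differences $\xi$ of the nonspecial members of generations $2k,\ldots,k$ form a martingale with variance at most 33. Its maximum modulus exceeds 23 with probability at most $33/23^2<1/16$. There are at most $k$ special members, and each contributes at most $2/(k+1)$ in modulus.

Outside the two exceptional events, every partial sum through generation $k$ has modulus at most $6+23+2=31$, and $I_{k,j}=1$. Thus $\tilde P(I_{k,j}=1)\ge7/16-2/16>1/4$. ∎

Apply Lemma 4 with $w_k=|v_k|/4$, where the $v_k$ come from Lemma 3. On $B_k$, use $|v_k|\le4/(k+1)$. Since $\langle f,u\rangle=\sum_k\langle Q^kf,v_k\rangle$, the result is

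$$[f]_m\le1520\,E|\eta(f)|+4\langle|f|,\beta\rangle,\qquad\beta=\sum_{k<4m}\frac{Q^k1_{B_k}}{k+1}.\tag{5.5}$$

Bounding the terms of $\beta$ separately would lose a factor $\log m$. The next lemma avoids that loss. Let

$$\delta(\theta)=E\{1-\eta(h_\theta)\}_+,\qquad\Theta_0=\{\theta:\delta(\theta)\le1/4\}.$$

Since $E\eta(h_\theta)=1$, we have $\int\delta\,d\pi=D_m/2$.

**Lemma 5.** $\displaystyle\int_{\Theta_0}\langle h_\theta,\beta\rangle\,\pi(d\theta)\le8D_m.$

*Proof.* Let $F(x)=(1-x)_+^2$ and $J_k=E\int F(X_k)\,d\nu$. We have $X_{k+1}=QX_k$, and $X_0$ is the image under $A^*$ of the function $\theta\mapsto\eta(h_\theta)$. By Jensen's inequality, $J_k$ is nonincreasing and $J_0\le D_m/2$.

Put

$$Y_k(\theta)=\langle Q^kh_\theta,X_k\rangle=\eta(Q^{2k+1}h_\theta).$$

By stationarity, (5.2), and Jensen's inequality, $E\{1-Y_k(\theta)\}_+\le\delta(\theta)$. Also $A^*Y_k=X_{2k+1}$, so $E\int F(Y_k)\,d\pi\ge J_{2k+1}$.

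For all real $x$ and $x'$,

$$F(x)-F(x')-F'(x')(x-x')\ge\{(1-x)_+-(1-x')_+\}^2.$$

This is an equality when $x'\ge1$, and for $x'<1$ it follows from $x\ge1-(1-x)_+$.

Take $x=X_k(z)$ and $x'=Y_k(\theta)$, and integrate with respect to the probability measure $Q^kh_\theta(z)\,\nu(dz)$. The linear term vanishes. Next integrate over $\theta$ and take expectations. Since $\int Q^kh_\theta(z)\,\pi(d\theta)=1$, we obtain

$$J_k-J_{2k+1}\ge\iint\{\Delta_k(z)-\delta(\theta)\}_+^2\,Q^kh_\theta(z)\,\nu(dz)\,\pi(d\theta)\ge\frac1{16}\int_{\Theta_0}\langle h_\theta,Q^k1_{B_k}\rangle\,\pi(d\theta).$$

Finally,

$$\sum_{k\ge0}\frac{J_k-J_{2k+1}}{k+1}=\sum_{l\ge0}(J_l-J_{l+1})\sum_{l/2\le k\le l}\frac1{k+1}\le J_0,$$

because each inner sum is at most 1. The integral in the lemma is therefore at most $16J_0\le8D_m$. ∎

*Proof of the lower bound for $D_m$.* Since $h_\theta-1=\int(h_\theta-h_\phi)\,\pi(d\phi)$,

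$$\Phi_m\le\iint[h_\theta-h_\phi]_m\,\pi(d\theta)\,\pi(d\phi).$$

The integrand is at most 2, and $\pi(\Theta_0^c)\le2D_m$. Pairs outside $\Theta_0\times\Theta_0$ therefore contribute at most $8D_m$.

For the other pairs, use (5.5) with $f=h_\theta-h_\phi$. By the triangle inequality, its first term contributes at most $1520\cdot2D_m$. By Lemma 5, its second term contributes at most $64D_m$. Hence $\Phi_m\le3112\,D_m$. ∎

### 5.3 The Lower Bound for a Single Chain

In this subsection $\Lambda(f)=m^{-1}\sum_tf(z_t)$ refers to the stationary chain. Let

$$\Gamma_u(z)=\int\{u(z')-u(z)\}^2Q(z,dz'),$$

so that $\nu(\Gamma_u)=2\mathcal E(u)$. We first treat test functions whose accumulated mean square change is bounded from every starting point. The argument uses forward and backward martingales, an idea of Lyons and Zheng (1988).

**Lemma 6.** Suppose that $|u|\le1$ and that $\sum_{s=0}^{m-1}Q^s\Gamma_u\le L$ everywhere, where $L\ge1$. Then, for $f\in L_1(\nu)$ and $K>0$,

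$$|\langle f,u\rangle|\le K\,E|\Lambda(f)|+70(L/K)\,[f]_m.$$

*Proof.* Let $U=\sum_{t=1}^mu(z_t)-\sum_{t=1}^{m-1}Au(\theta_t)$. For each $t$,

$$U=u(z_t)+\sum_{s>t}\{u(z_s)-Au(\theta_{s-1})\}+\sum_{s<t}\{u(z_s)-Au(\theta_s)\}.$$

Given $z_t$, the two sums are independent. By reversibility, each is a martingale when read outward from $t$. Since a conditional mean minimizes squared error,

$$E[\{u(z_{s+1})-Au(\theta_s)\}^2\mid z_s]\le\Gamma_u(z_s).$$

It follows that $E(U\mid z_t)=u(z_t)$ and $E(U^2\mid z_t)\le1+2L\le3L$.

Now take $t=1$, and write $U=\sum_sd_s$ with $d_1=u(z_1)$. Each $|d_s|\le2$, and the conditional expectation of $\sum_{r>s}d_r^2$, given the chain through $z_s$, is at most $L$. Hence

$$E\Big(\sum_sd_s^2\Big)^2\le2E\sum_sd_s^2\sum_{r\ge s}d_r^2\le2(L+4)(L+1)\le20L^2.$$

The square function inequality of Burkholder (1988) states that a martingale with differences $d_s$ satisfies $E(\sum d_s)^4\le3^4E(\sum d_s^2)^2$. Thus $EU^4\le1620L^2$.

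Let $W$ be $U$ truncated to $[-K,K]$, and put $R=U-W$. Then $|R|\le U^2/K$, so $|e_R|\le3L/K$. Lemma 2 gives $m\mathcal E(e_R)\le4860L^2/K^2$. Consequently $Ke_R/(70L)$ is admissible. The result follows from

$$\langle f,u\rangle=E\{U\Lambda(f)\}=E\{W\Lambda(f)\}+\langle f,e_R\rangle.\qquad∎$$

*Proof of the lower bound for $S_m$.* Let

$$\zeta(\theta)=E|\Lambda(h_\theta)-1|,\qquad B=\{z:A^*\zeta(z)>4\cdot10^{-7}\}.$$

By Markov's inequality, $\nu(B)\le2.5\cdot10^6S_m$. Fix an admissible $u$. We cut it down to a function covered by Lemma 6 and show that the cost is small outside $B$.

(a) *The cutoff.* Let $\varepsilon=10^{-3}$ and $r=m/(m+1)$. The map

$$\psi\mapsto(\varepsilon\Gamma_u+rQ\psi)/(1+\varepsilon\Gamma_u)$$

is a contraction, in the supremum norm, on measurable functions with values in $[0,1]$. Its fixed point $\psi$ satisfies

$$(I-rQ)\psi=\kappa,\qquad\kappa=\varepsilon\Gamma_u(1-\psi)\ge0.$$

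Thus $\sum_{s\ge0}r^sQ^s\kappa=\psi\le1$. Since $r^m\ge1/3$, we have $\sum_{s<m}Q^s\kappa\le3$. Moreover $\nu(\kappa)\le2\varepsilon/m$ and $(I-Q)\psi\le\kappa$, so

$$\nu(\psi)=(m+1)\nu(\kappa)\le4\varepsilon,\qquad\mathcal E(\psi)\le2\varepsilon/m.$$

Next,

$$\Gamma_\psi=(Q-I)(\psi^2)+2\psi(I-Q)\psi\le(Q-I)(\psi^2)+2\kappa,$$

$$\Gamma_{u(1-\psi)}\le2(1-\psi)^2\Gamma_u+2\Gamma_\psi\le2\kappa/\varepsilon+2\Gamma_\psi.$$

Applying $Q^s$ and summing gives

$$\sum_{s<m}Q^s\Gamma_\psi\le7,\qquad\sum_{s<m}Q^s\Gamma_{u(1-\psi)}\le2\cdot10^4.\tag{5.6}$$

(b) *The cutoff is small outside $B$.* Apply Lemma 6 to $\psi$, with $f=h_\phi-1$, $L=7$, and $K=10^5$. Since $[h_\phi-1]_m\le2$,

$$A\psi(\phi)\le4\varepsilon+10^5\zeta(\phi)+.0098\qquad\text{for every }\phi.$$

Because $\Gamma_u\le4$, we also have $\psi\le4\varepsilon+A^*A\psi$. Hence $\psi\le.02+10^5A^*\zeta$, and $\psi<1/16$ outside $B$.

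(c) *Decomposition of the test function.* Write

$$u=u(1-\psi)+u\min\{\psi,1/16\}+u(\psi-1/16)_+=u_1+u_2+u_3.$$

By (5.6) and Lemma 6 with $K=1.12\cdot10^7$, for every $f\in L_1(\nu)$,

$$\langle f,u_1\rangle\le1.12\cdot10^7\,E|\Lambda(f)|+[f]_m/8.$$

We have $|u_2|\le1/16$. The last expression in (2.1) and Minkowski's inequality give

$$\mathcal E(u_2)^{1/2}\le\mathcal E(u)^{1/2}/16+\mathcal E(\psi)^{1/2}\le m^{-1/2}/8.$$

Thus $8u_2$ is admissible, and $\langle f,u_2\rangle\le[f]_m/8$. By (b), $|u_3|\le1_B$.

The set $B$ does not depend on $u$. Taking the supremum over $u$ therefore yields

$$\tfrac34[f]_m\le1.12\cdot10^7\,E|\Lambda(f)|+\langle|f|,1_B\rangle.$$

Put $f=h_\theta-1$ and integrate over $\theta$. The last term contributes at most $2\nu(B)\le5\cdot10^6S_m$, so $\Phi_m\le2.2\cdot10^7S_m$. This completes the proof of Theorem 1. ∎

*Remark 1.* The lower bounds do not hold for an arbitrary function in place of the family $h_\theta-1$. Let $z$ equal $0$, $1$, or $-1$ with probabilities $1-1/m$, $1/(2m)$, and $1/(2m)$. Let $\theta=|z|$ and $f(z)=z$. Then $f$ is admissible and $[f]_m=1/m$. Under either sampling scheme, the $m$ imputations are all zero with probability $1-1/m$ and are independent random signs otherwise. Hence $E|\Lambda(f)|\le m^{-3/2}$. Some exceptional term, such as the last one in (5.5), is therefore unavoidable.

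*Remark 2.* Condition (C) and the convergence rate of Tanner and Wong (1987) are not used. Convergence of the exact iteration enters only in Lemma 1, where it ensures that the starting density is forgotten.

## 6. PRACTICAL CONSEQUENCES

Suppose that a single chain is started from $g_0$, its first $b$ imputations are discarded, and the next $m$ are used to form the mixture. Comparison with the stationary chain shows that its expected error is at most

$$S_m+\|T^bg_0-g_*\|\le5600\,D_m+\|T^bg_0-g_*\|.$$

This estimate costs $b+m$ imputations, whereas $b$ iterations of (1.1) cost $bm$. Up to a universal factor and the burn-in term, the single chain achieves the limiting accuracy of (1.1) in every model. Conversely, since $D_m\le\sqrt3\cdot10^8S_m$, an equilibrium generation is never of a worse order than $m$ consecutive draws.

The theorem also limits the benefit of increasing $m$. Because $\sqrt m\,\Phi_m$ is nondecreasing, $D_{km}\ge D_m/(5600\sqrt k)$ for every positive integer $k$. Section 4 shows that the actual gain can be much smaller than $\sqrt k$.

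These conclusions have limits. The constants have not been optimized, so Theorem 1 determines orders of magnitude and is not a numerical rule for choosing $m$. It concerns the density of the whole parameter vector, and a particular marginal density may be estimated more accurately. Finally, it covers one generation of size $m$ and $m$ pooled generations of size one. Tanner and Wong also pooled several large generations, and the exact order of the error of that estimate is not determined here.
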